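\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bd}{\boldsymbol{\mathfrak{d}}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}

\title{The Price of Common Descent in Fair Federated Learning:\\ A Sharp $K^{d-1}$ Law for Polynomial Losses}
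\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many fair federated learning (FL) methods, including the quasi-Newton method DQN-Fed, update the global model so that no client's loss goes up. We determine how the cost of this rule grows with the number $K$ of clients when the losses are nonconvex. Fix the dimension $d\ge2$ and a degree that is large enough in terms of $d$, and consider polynomial losses whose initial sublevel set lies in the unit ball. In the worst case, the shortest path that harms no client and ends at a Pareto-stationary model has length $\Theta(K^{d-1})$. By comparison, gradient trajectories of the average loss have length $O(1)$ in that ball. The lower bound holds whatever information is used to choose the path. The upper bound holds for every harmless path that follows nonnegative combinations of the gradients, with arbitrary time-varying weights, and it extends to smooth losses from any family definable in an o-minimal structure. Moreover, for $d\ge K$ and every sufficiently small $\epsilon$, we construct $K$ \textit{quadratic} losses on which any method that moves along common descent directions, and harms no client, needs $2^{\Omega(K)}/\epsilon$ rounds to reach $\epsilon$-stationarity. This holds even with exact Hessians and arbitrary step sizes.
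\end{abstract}

\section{Introduction}
In federated learning (FL), $K$ clients train one model with the help of a server while their data stay local \citep{mcmahan2017communication}. The usual goal is to reduce the average of the clients' losses. A step that reduces the average can raise the loss of an individual client, and a large family of fair FL methods is designed to prevent this. These methods move along a \textit{common descent direction}, on which all local losses fall together \citep{hu2022federated,hamidi2024adafed}.

Rounds of communication are expensive, so fair methods should also be fast. With this aim, \citet{hamidi2025dqn} proposed DQN-Fed. Each client reports its gradient and the rate of decrease that its own quasi-Newton step would achieve. The server then finds one direction that delivers all of these rates. Their analysis of the convergence rate assumes strong convexity, while the models used in practice are nonconvex. This leaves a basic question: \textit{without convexity, how much does it cost to protect all $K$ clients at every moment, and can second-order information remove that cost?}

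The standard guarantee says little about this. Multi-objective gradient descent finds an $\epsilon$-stationary model in $\mathcal{O}(\epsilon^{-2})$ rounds for every $K$ \citep{fliege2019complexity}, which suggests that extra clients are free. For structured losses, however, this is not the right rate even with one client. Gradient trajectories of a polynomial have length $\mathcal O(R)$ in a ball of radius $R$, with a constant that depends only on the degree and the dimension \citep{dacunto2021bounding}, and bounded length leads to $\mathcal{O}(1/\epsilon)$ rounds \citep{josz2023global}. Averaging polynomials does not raise their degree, so for the average loss this length bound does not involve $K$.

We show that under common descent the length does depend on $K$, and we find its exact order. The contributions are the following.

\noindent $\bullet$ \textbf{A lower bound for all fair paths.} For $d\ge2$ and $K\ge4d$, we construct $K$ polynomials on $\R^d$, of degree depending only on $d$, whose initial sublevel set lies in $[-2,2]^d$. Every path that harms no client and ends at a Pareto-stationary model has length $\Omega(\lfloor K/4d\rfloor^{d-1})$ (Theorem~\ref{th:lower}).

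\noindent $\bullet$ \textbf{A matching upper bound.} For smooth losses from a fixed tame family, every harmless path that follows nonnegative combinations of the gradients has length $\mathcal{O}(K^{d-1}R)$ in a ball of radius $R$ (Theorem~\ref{th:upper}). No assumption is made on how the weights are chosen.

\noindent $\bullet$ \textbf{A sharp round count.} In the same setting, a one-sided variant of DQN-Fed converges for arbitrary positive requested rates. If the requests are comparable, it needs $\mathcal{O}(K^{d-1}/\epsilon)$ rounds. This count is attained on polynomial losses when $\epsilon$ is small (Theorem~\ref{th:alg} and Corollary~\ref{cor:sharp}).

\noindent $\bullet$ \textbf{Second-order information does not remove the cost.} For $d\ge K$ and sufficiently small $\epsilon$, there are $K$ quadratic losses on which every common-descent sequence needs $2^{\Omega(K)}/\epsilon$ rounds (Theorem~\ref{th:quad}).

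All results assume exact gradients and full participation. The hard instances are nonconvex. The constants in the upper bounds depend on $d$ and on the family of losses, and we do not compute them.

\section{Related Works}
\noindent $\bullet$ \textbf{Common descent.} Curves along which all objectives improve were studied by \citet{smale1973global}. The multiple gradient descent algorithm (MGDA) is due to \citet{mukai1980algorithms}, \citet{fliege2000steepest} and \citet{desideri2012multiple}, and a Newton version is due to \citet{fliege2009newton}. \citet{hu2026unified} analyze general rules for aggregating gradients, and \citet{irshaid2026fedpcd} impose minimum-progress constraints for the clients. Fast second-order rates are available for convex objectives \citep{wu2026global}. We know of no earlier work that determines how the length of harmless trajectories depends on the number of objectives.

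\noindent $\bullet$ \textbf{Length of descent curves.} For one function, bounded gradient trajectories have finite length in the analytic case \citep{lojasiewicz1984} and in the o-minimal case \citep{kurdyka1998gradients}. The closest result to our upper bound is the uniform bound of \citet{dacunto2021bounding}. We borrow their idea of comparing a trajectory with the points of smallest slope on each level set. \citet{daniilidis2017sweeping} treat sets that move definably with one parameter. Here the vector of losses can follow a monotone curve that is not definable. For convex losses, a harmless curve that follows nonnegative combinations of the gradients is self-contracted, so its length is bounded independently of $K$ \citep{manselli1991maximum}. Our lower bound shows that this fails without convexity.

\noindent $\bullet$ \textbf{Tools.} The recursive design of our hard instances is in the spirit of \citet{klee1972good}. Lemma~\ref{lem:box} is related to the monotone maps of \citet{basu2013monotone}. The counting argument uses Morse theory for constrained problems \citep{jongen2000nonlinear}.

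\section{Notation and Preliminaries}
\subsection{Notation}
We write $[K]=\{1,\dots,K\}$. Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and inequalities between vectors hold coordinatewise. The loss of client $k$ is $f_k:\R^d\to\R$, its gradient is $\bg_k$, and $\bff=(f_1,\dots,f_K)$. The initial model is $\bt^0$, and its sublevel set is
\[
\cL_0=\{\bt:\bff(\bt)\le\bff(\bt^0)\}.
\]
A function is $L$-smooth if its gradient is $L$-Lipschitz. The symbol $\Delta$ denotes the increment of a quantity between two times.

\subsection{Preliminaries and Definitions}
\subsubsection{Fair Paths and Common Descent}
Stationarity is measured by
\begin{align}\label{eq:omega}
\omega(\bt)=\min_{\lambda_k\ge0,\ \sum_k\lambda_k=1}\Big\|\sum_k\lambda_k\bg_k(\bt)\Big\|=\max_{\|\bv\|\le1}\ \min_k\ \bg_k(\bt)\cdot\bv .
\end{align}
A model is \textit{$\epsilon$-stationary} if $\omega\le\epsilon$, and \textit{Pareto-stationary} if $\omega=0$.

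\begin{definition}
A continuous path $\bt(\sigma)$ on a compact interval is \textit{fair} if every $f_k(\bt(\sigma))$ is nonincreasing. A rectifiable path is \textit{weighted} if, when parametrized by arclength, $-\bt'(\sigma)$ is within distance $\frac12$ of the cone $\{\sum_k\lambda_k\bg_k(\bt(\sigma)):\lambda_k\ge0\}$ for almost every $\sigma$.
\end{definition}
The tolerance $\frac12$ allows the definition to cover the polygonal paths of discrete algorithms.

\begin{definition}\label{def:cd}
A sequence $\bt^0,\bt^1,\dots$ is a \textit{common-descent sequence} if, for all $k$ and $t$,
\begin{align}\label{eq:cd}
\bg_k(\bt^t)\cdot(\bt^{t+1}-\bt^t)\le0\qquad\text{and}\qquad f_k(\bt^{t+1})\le f_k(\bt^t).
\end{align}
\end{definition}
These are the two fairness properties that MGDA and DQN-Fed are designed to have. The definition does not restrict the step size or the information available to the server.

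\subsubsection{Tame Families}
Fix an o-minimal structure on the real field. The reader may take ``definable'' to mean semialgebraic. A \textit{definable family} of sets consists of the fibers of one definable set. A \textit{tame family} is a collection of $C^\infty$ functions on $\R^d$ whose graphs form a definable family. Polynomials of bounded degree are an example. So are the squared or cross-entropy losses of a fixed sigmoid, tanh or softplus network on datasets of bounded size \citep{wilkie1996model}.

We use the following facts \citep{vandendries1998tame,vandendries1996geometric}.

\noindent\textbf{(T1)} A set described by a first-order formula in definable sets is definable. This covers closures, infima, derivatives, and the set of points near which a set is a $C^2$ submanifold of a given dimension.

\noindent\textbf{(T2)} The members of a definable family have boundedly many connected components, and each component is definable.

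\noindent\textbf{(T3)} The members of a definable family are unions of boundedly many locally closed $C^2$ cells, which again form a definable family. The cells can be chosen compatible with finitely many given definable sets. If $Z\neq\emptyset$ is definable, then $\dim(\overline Z\setminus Z)<\dim Z$.

\noindent\textbf{(T4)} Every point of $\overline Z\setminus Z$ is the limit of a $C^1$ curve in $Z$ along which each coordinate has a derivative of constant sign.

\section{Motivation and Methodology}
Section~\ref{sec:motiv} explains why length governs the number of rounds. Section~\ref{sec:method} develops the lower and the upper bound, Section~\ref{sec:alg} gives the algorithm, and Section~\ref{sec:results} states the consequences.

\subsection{Motivation}\label{sec:motiv}
Two quadratic clients are enough to keep all steps short. Take $f_\pm(x,y)=-\delta x\pm\frac12(y-x^2)$. The conditions in \eqref{eq:cd} become
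\[
|\Delta y-2x\Delta x|\le2\delta\Delta x,\qquad|\Delta y-2x\Delta x-(\Delta x)^2|\le2\delta\Delta x,
\]
and together they give $|\Delta x|\le4\delta$. The model is confined to a narrow curved corridor, and knowledge of the Hessians cannot lengthen its steps. The number of rounds then grows with the length of the corridor. We therefore ask how long a corridor $K$ clients can build inside a fixed ball.

\subsection{Methodology}\label{sec:method}
We proceed in two stages: (i) we build a corridor of length $\Omega(K^{d-1})$; and (ii) we show that no weighted fair path is longer, up to a constant factor.

\subsubsection{\textit{Stage} 1, Building a Maze}
It is convenient to work with \textit{scores}, which are negated losses and must not decrease. The construction resembles an odometer. A clock forces a wheel to turn $n$ times, each of these turns forces a second wheel to turn $n$ times, and so on. Each wheel uses only $4n$ clients.

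Define the polynomials
\begin{align}\label{eq:EF}
E(\xi)=\sum_{j=0}^{20}\frac{(-\ii\xi)^j}{j!},\qquad F(\xi)=\frac{\xi^{21}}{21!}+\frac{\xi}{1000},\qquad\text{so that}\quad|E'+\ii E|=\frac{\xi^{20}}{20!}<F'\ \text{ on }\R .
\end{align}
A \textit{gate} between a clock $\xi$ and an angle $\phi$ consists of the four scores $F(\xi)+\mathrm{Re}\big(\ii^pE(\xi)e^{\ii\phi}\big)$, $p=0,1,2,3$. By \eqref{eq:EF}, all four increase whenever $\xi$ and $\phi$ advance at equal speed. On $[-4,4]$ the function $F$ is nearly flat and $E(\xi)\approx e^{-\ii\xi}$, so the clock cannot cross this window unless the wheel turns.

To drive the next wheel, we must turn the periodic variable $\phi$ into a clock. Such a clock runs backward during part of each turn, and the lost score has to be refunded by the previous clock. The refund must be negligible during the forward run, or else the next wheel could be skipped. We arrange this with a very flat parametrization of the circle. For $0<\eta\le1$, let
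\begin{align}\label{eq:curve}
b_\eta(a,w)=w^{23}+(1+\eta-a)w,\qquad\Gamma_\eta=\{(a,w):a^2+b_\eta(a,w)^2=1\}.
\end{align}
Since $\partial_wb_\eta\ge\eta$ for $|a|\le1$, the set $\Gamma_\eta$ is a smooth closed curve on which the gradient of $a^2+b_\eta^2$ does not vanish. It is parametrized by $a+\ii b_\eta=e^{\ii\phi}$, and $|w|\le1$ on it.

Call a path \textit{$\tau$-fair} if no score is ever more than $\tau$ below one of its earlier values.

\begin{lemma}[Maze]\label{lem:maze}
There is an absolute constant $c_0>0$ with the following property. For all $m,n\ge1$, there are a manifold $\cM=\R\times\Gamma_{\eta_1}\times\dots\times\Gamma_{\eta_m}\subset\R^{2m+1}$, with coordinates $(w_0,a_1,w_1,\dots,a_m,w_m)$, and $4nm+1$ polynomial scores such that (M1)--(M3) hold. We write $b_i=b_{\eta_i}(a_i,w_i)$.

\noindent\textbf{(M1)} Each score is a linear form in $w_0,\dots,w_m$ plus at most one term $A_0(w_{i-1})+A_1(w_{i-1})a_i+A_2(w_{i-1})b_i$, with $\deg A_0\le21$ and $\deg A_1,\deg A_2\le20$. One score $T$ is such a linear form alone. Two of the scores add up to a strictly increasing function of $w_0$.

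\noindent\textbf{(M2)} At every point of $\cM$ there is a tangent vector $\bv$ with positive $w_0$-component such that $\nabla u\cdot\bv>0$ for every score $u$, and $T(\bv)\ge\|\bv\|$.

\noindent\textbf{(M3)} For some $\tau>0$, every continuous $\tau$-fair path in $\cM$ from $w_0\le-1$ to $w_0\ge1$ contains $n^m$ non-overlapping subpaths, over each of which $w_m$ increases by at least $c_0$ and $T$ increases by at most $3-2^{-m}$.
\end{lemma}
In words, the maze has no dead ends and no shortcuts. The proof is in Appendix~\ref{app:maze}.

\subsubsection{\textit{Stage} 2, Bounding the Length}
By Carath\'eodory's theorem, at most $d$ clients determine the direction of a weighted path at any moment. Treating each group of $d$ clients separately would give the exponent $d$. To reach $d-1$, we treat only the smaller groups separately, and we handle the remaining times by a topological count. The next two lemmas do these two jobs. They are proved in Appendices~\ref{app:group} and~\ref{app:isolated}.

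For $k\in I\subset[K]$, define
\begin{align}\label{eq:psi}
\psi_{k,I}(\bx)=\inf_{\lambda_l\ge0}\Big\|\bg_k(\bx)+\sum_{l\in I\setminus\{k\}}\lambda_l\bg_l(\bx)\Big\| .
\end{align}
In both lemmas, $d\ge2$, the losses belong to a tame family, and $C$ depends only on that family.

\begin{lemma}[Small groups]\label{lem:group}
Let $k\in I$ and $|I|\le d-1$. Let $\bt(\sigma)$ be a unit-speed fair path in a ball of radius $R$, and put $\rho_k=-\frac{d}{d\sigma}f_k(\bt(\sigma))$. The set of times at which $\rho_k>0$ and $\psi_{k,I}(\bt(\sigma))\le8d\rho_k$ has measure at most $CR$.
\end{lemma}

\begin{lemma}[Isolated points]\label{lem:isolated}
Let $\bp_1,\dots,\bp_n$ lie in a hyperplane $H$ and have distinct loss vectors $\bff(\bp_1)\le\dots\le\bff(\bp_n)$. If each $\bp_i$ is an isolated point of $\{\bx\in H:\bff(\bx)\le\bff(\bp_i)\}$, then $n\le CK^{d-1}$.
\end{lemma}

\begin{theorem}[Upper bound]\label{th:upper}
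For every tame family on $\R^d$, $d\ge2$, there is a constant $C$ such that the following holds for every $K$. For any $K$ losses from the family, every weighted fair path in a ball of radius $R$ has length at most $CK^{d-1}R$.
\end{theorem}
\begin{proof}
Parametrize the path by arclength, and fix a finite $\frac14$-net $\mathcal N$ of the ball $\{\|\be\|\le2\}$. At almost every time, the unit vector $\bv=-\bt'$ is within $\frac12$ of a vector $\bg$ that is a nonnegative combination of linearly independent gradients. Also, $\rho_k=\bg_k\cdot\bv\ge0$ for all $k$. We distinguish two types of times.

\textit{Type 1:} some $\bg'=\sum_{k\in I}\lambda_k\bg_k$, with $\lambda_k\ge0$ and $|I|\le d-1$, is within $\frac14$ of $\bg$. Then $\|\bg'\|\le2$ and $\sum_{k\in I}\lambda_k\rho_k=\bg'\cdot\bv\ge\frac14$. Hence some $k\in I$ has $\lambda_k\rho_k\ge\frac1{4d}$. Since $\lambda_k\psi_{k,I}\le\|\bg'\|\le2$, we get $\rho_k>0$ and $\psi_{k,I}\le8d\rho_k$. There are $\mathcal O(K^{d-1})$ pairs $(k,I)$. By Lemma~\ref{lem:group}, these times have total measure $\mathcal O(K^{d-1}R)$.

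\textit{Type 2:} there is no such $\bg'$. Then $\bg$ lies in the cone generated by $d$ independent gradients, at distance more than $\frac14$ from its boundary. So some $\be\in\mathcal N$ is a combination of these $d$ gradients with strictly positive weights, and satisfies $\be\cdot\bv\ge\frac14$. Let $A_{\be}$ be the set of times at which a given $\be$ has these two properties.

Take $\sigma\in A_{\be}$, and let $H$ be the hyperplane through $\bt(\sigma)$ orthogonal to $\be$. Every nonzero direction in $H$ has a positive inner product with one of the $d$ gradients. Thus $\bt(\sigma)$ is isolated in $\{\bx\in H:\bff(\bx)\le\bff(\bt(\sigma))\}$. Moreover, some $\rho_k(\sigma)$ is positive, so distinct times in $A_{\be}$ have distinct loss vectors. By the area formula and Lemma~\ref{lem:isolated},
\[
\tfrac14|A_{\be}|\le\int_{A_{\be}}|\be\cdot\bt'|\,d\sigma=\int_\R\#\{\sigma\in A_{\be}:\be\cdot\bt(\sigma)=c\}\,dc\le4R\cdot CK^{d-1}.
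\]
Summing over $\be\in\mathcal N$ completes the proof.
\end{proof}

\subsection{One-Sided DQN-Fed Algorithm}\label{sec:alg}
In DQN-Fed, client $k$ requests the rate $r_k=\bg_k^{\mathsf T}\boldsymbol B_k\bg_k$, where $\boldsymbol B_k$ approximates its inverse Hessian. Up to scaling, the server uses the minimum-norm solution of the equations $\bg_k\cdot\bd=r_k$ \citep[Theorem~4.1]{hamidi2025dqn}. Algorithm~\ref{alg:main} replaces these equations by inequalities. The two directions agree whenever the original one is a nonnegative combination of the gradients. With equal requests, the direction is that of MGDA.

\begin{algorithm}[h]
\caption{One-sided DQN-Fed.}\label{alg:main}
\textbf{Input:} Initial model $\bt^0$ and smoothness constant $L$.\\
\For{$t=0,1,\dots$}{
Each client $k$ sends $\bg_k^t=\bg_k(\bt^t)$ and a request $r_k^t$, which is positive if $\bg_k^t\ne\boldsymbol 0$.\\
If $\omega(\bt^t)=0$, the server stops.\\
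The server computes $\bd^t=\arg\min\{\|\bd\|:\bg_k^t\cdot\bd\ge r_k^t\text{ for all }k\}$.\\
The server sets $\eta^t=\min_k(\bg_k^t\cdot\bd^t)/(2L\|\bd^t\|^2)$ and $\bt^{t+1}=\bt^t-\eta^t\bd^t$.
}
\end{algorithm}

\subsection{Convergence Results}\label{sec:results}
The results fall into two sets.

\noindent\textbf{Set 1:} Theorems~\ref{th:lower} and~\ref{th:quad} are lower bounds. They hold even for a server that knows all the losses. In both, $c>0$ is an absolute constant.

\noindent\textbf{Set 2:} Theorem~\ref{th:alg} and Corollary~\ref{cor:sharp} show that Algorithm~\ref{alg:main} matches Theorem~\ref{th:lower}.

\begin{theorem}[Polynomial losses]\label{th:lower}
Let $d\ge2$, $K\ge4d$ and $0<\epsilon\le\epsilon_0(K,d)$. There are an initial model and $K$ polynomial losses on $\R^d$ of degree at most $46^d$, each $1$-smooth on $\{\|\bt\|<3\sqrt d\}$, such that $\cL_0\subset[-2,2]^d$ and:

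\noindent(i) every fair path from $\bt^0$ to an $\epsilon$-stationary model has length at least $c\lfloor K/4d\rfloor^{d-1}$;

\noindent(ii) every sequence with $f_k(\bt^{t+1})\le f_k(\bt^t)-\|\bt^{t+1}-\bt^t\|^2$ for all $k$ and $t$ needs at least $c\lfloor K/4d\rfloor^{d-1}/\epsilon$ rounds to reach an $\epsilon$-stationary model.
\end{theorem}

\begin{theorem}[Quadratic losses]\label{th:quad}
Let $m,n\ge1$, $d\ge25m+23$, $K\ge4nm+48m+46$ and $0<\epsilon\le\epsilon_0(m,n)$. There are an initial model and $K$ quadratic, $1$-smooth losses on $\R^d$ such that $\cL_0$ lies in a cube whose side is an absolute constant, and every common-descent sequence needs at least
\[
c\,n^m/\epsilon
\]
rounds to reach an $\epsilon$-stationary model. In particular, if $d\ge K\ge102$, the choice $n=2$ gives $c\,2^{\lfloor(K-46)/56\rfloor}/\epsilon$ rounds.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:lower}. In both, $\cL_0$ is compact. A minimizer of $\sum_kf_k$ on $\cL_0$ is Pareto-optimal, harms no client, and lies at distance $\mathcal O(\sqrt d)$ from $\bt^0$. The cost therefore comes from being fair along the way. Some restriction on $\epsilon$ is unavoidable in the round bounds, because of the general $\mathcal O(\epsilon^{-2})$ guarantee.

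\begin{theorem}[Convergence of Algorithm~\ref{alg:main}]\label{th:alg}
Let the losses belong to a tame family on $\R^d$, $d\ge2$. Assume that $\cL_0$ lies in an open ball of radius $R$ on which they are $L$-smooth. Put $\chi_t=\max_kr_k^t/\min_kr_k^t$. For any requests, the iterates converge, and
\begin{align}\label{eq:alg}
\sum_t\frac{\omega(\bt^t)}{2L\chi_t}\le\sum_t\|\bt^{t+1}-\bt^t\|\le CK^{d-1}R,
\end{align}
where the sums run over the steps taken and $C$ is the constant of Theorem~\ref{th:upper}. If $\chi_t\le\chi$ for all $t$, then at most $2C\chi K^{d-1}LR/\epsilon$ iterates fail to be $\epsilon$-stationary, and the limit is Pareto-stationary. The limit is also Pareto-stationary for quasi-Newton requests, provided that the matrices $\boldsymbol B_k^t$ are symmetric with eigenvalues in a fixed compact subset of $(0,\infty)$.
\end{theorem}
The proof is in Appendix~\ref{app:alg}, together with that of the following corollary.

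\begin{corollary}[The price of common descent]\label{cor:sharp}
Fix $d\ge2$ and $D\ge46^d$. Consider all instances with $K$ polynomial losses of degree at most $D$ that are $1$-smooth on the ball $\{\|\bt\|<3\sqrt d\}$, with $\cL_0$ inside this ball. As $K\to\infty$, the worst-case values of the following are both $\Theta(K^{d-1})$:

\noindent(i) the length of the shortest fair path from $\bt^0$ to a Pareto-stationary model;

\noindent(ii) the supremum of the lengths of weighted fair paths from $\bt^0$.

\noindent For $\epsilon\le\epsilon_0(K,d)$, Algorithm~\ref{alg:main} with $L=1$ and equal requests needs $\Theta(K^{d-1}/\epsilon)$ rounds in the worst case.
\end{corollary}
For (i) and (ii), the smoothness condition and the radius are only normalizations. Multiplying the losses by a positive constant changes neither quantity, and rescaling $\bt$ scales both with the radius.

\begin{remark}[The inequalities are needed]
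Theorem~\ref{th:upper} fails if negative weights are allowed, as they are in the original DQN-Fed. For $\bt=(x,y,z)$ and small $\delta>0$, take the strongly convex quadratics $\|\bt\|^2$, $\|\bt\|^2+\delta z$ and $\|\bt\|^2+\delta xz$. Consider the curve
\[
\|\bt\|^2=1+e^{-\sigma},\qquad x=\tfrac12\sin\sigma,\qquad z=\tfrac12e^{-\sigma},\qquad y>0,\qquad\sigma\ge0 .
\]
Since $yz\ne0$, the three gradients are independent. Each loss falls at rate $e^{-\sigma}(1+\mathcal O(\delta))$, and each exact Newton request equals $2\|\bt\|^2(1+\mathcal O(\delta))$. So the curve follows the DQN-Fed direction for requests with relative error $\mathcal O(\delta)$. It is bounded and fair, yet it has infinite length and does not converge.
\end{remark}

\section{Conclusion}
For nonconvex polynomial losses of fixed, sufficiently large degree in fixed dimension, protecting $K$ clients at every moment forces a path of length $\Theta(K^{d-1})$ in the worst case. Every harmless way of weighting the gradients nonnegatively stays within this bound. For quadratic losses in high dimension and at high accuracy, common descent can cost a factor exponential in $K$, even with exact Hessians. A method that avoids this cost must give up one of the two conditions in \eqref{eq:cd}. We leave open the exact exponent of $K$ for quadratics, and the smallest degree at which the exponent $d-1$ is attained.

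\appendix

\section{Proof of Lemma~\ref{lem:maze}}\label{app:maze}
\noindent\textbf{Two properties of $\Gamma_\eta$.} Write $w=w(\phi)$ on $\Gamma_\eta$. This is an odd function. Differentiating $b_\eta(\cos\phi,w)=\sin\phi$ gives
\begin{align}\label{eq:wprime}
w'(\phi)=\frac{\cos\phi-w\sin\phi}{23w^{22}+1+\eta-\cos\phi}\ge-5 .
\end{align}
Indeed, the numerator is nonnegative when $\cos\phi\ge1/\sqrt2$. Otherwise, the numerator is at least $-\sqrt2$ and the denominator is at least $1-1/\sqrt2$.

Next, let $0<\ell\le\frac12$, $\eta=\ell^{22}$ and $\beta=4\ell^{23}$, so that $\beta<10^{-6}$. Then $b_\eta(\cos\beta,\ell)\le\beta/2+\beta^2/4\le\sin\beta$. Hence
\begin{align}\label{eq:fast}
w(-\beta)\le-\ell\qquad\text{and}\qquad w(\beta)\ge\ell .
\end{align}

\noindent\textbf{The construction.} We use induction on $m$. For $m=0$, take $\cM=\R$ and the single score $T=w_0$. Then (M2) holds, and (M3) holds with $\tau=1$, using a subpath from $w_0=-1$ to $w_0=1$.

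Suppose that a maze of depth $m$ is given, with coordinates $(w_0',\bz)$ and tolerance $\tau'$. Its scores have degree at most $21$ in $w_0'$, and $\bz$ ranges over a compact set. So there is a constant $P$, independent of $\ell$, such that
\[
\big|\partial_w\big[u(w/\ell,\bz)\big]\big|\le P\ell^{-21}\qquad\text{for every score }u\text{ and }|w|\le1 .
\]
Put $\Lambda=5P\ell^{-21}+7$. Since $\beta\Lambda=\mathcal O(\ell^2)$, we can fix $\ell$ so small that
\begin{align}\label{eq:ell}
\beta+5\beta\Lambda\le\min\{\tau',2^{-m-1}\}.
\end{align}
The new manifold has coordinates $(w_0,a,w,\bz)$, with $w_0\in\R$ and $(a,w)\in\Gamma_\eta$. Put $\xi=10nw_0$ and $\xi_j=\xi-10j+5$. The new scores are
\begin{align}
&u(w/\ell,\bz)+\Lambda\xi&&\text{for each old score }u,\label{eq:old}\\
&F(\xi_j)+\mathrm{Re}\big(\ii^pE(\xi_j)\,(a+\ii b_\eta(a,w))\big)&&\text{for }j\in[n],\ p=0,1,2,3.\label{eq:gate}
\end{align}
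The new $T$ is obtained from the old one by \eqref{eq:old}. We have added $4n$ scores. Property (M1) holds by inspection, since the scores \eqref{eq:gate} with $p=0,2$ add up to $2F(\xi_j)$. In the first step, from $m=0$ to $m=1$, the value of $\ell$ is an absolute constant $\ell_0$. We set $c_0=2\ell_0$.

\noindent\textbf{Proof of (M2).} Move with $\dot\xi=\dot\phi=1$. Then $|\dot w_0|\le1$ and $|\dot a|\le1$, and the scores \eqref{eq:gate} have positive derivatives by \eqref{eq:EF}.

If $\dot w\ge0$, let $(\dot w/\ell,\dot\bz)$ be the appropriate nonnegative multiple of the vector that (M2) provides for the old maze. The scores \eqref{eq:old} then have derivatives at least $\Lambda$, and $\dot T\ge\Lambda+\|(\dot w/\ell,\dot\bz)\|\ge\|\bv\|$.

If $\dot w<0$, take $\dot\bz=\boldsymbol 0$. By \eqref{eq:wprime}, $|\dot w|\le5$. The scores \eqref{eq:old}, including $T$, then have derivatives at least $\Lambda-5P\ell^{-21}=7\ge\|\bv\|$.

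\noindent\textbf{Proof of (M3).} Take $\tau=\beta$, and consider a $\tau$-fair path from $w_0\le-1$ to $w_0\ge1$. For each $j\in[n]$, it has a subpath on which $\xi_j$ goes from $-4$ to $4$ and stays in $[-4,4]$. These subpaths are disjoint, because their ranges of $\xi$ are disjoint. Fix one of them.

On $[-4,4]$ we have $F'\le1.001\cdot10^{-3}$. Also, $E(\xi)-e^{-\ii\xi}$ and its derivative have modulus below $10^{-6}$ there. Put $W=E(\xi_j)e^{\ii\phi}$. Between any two times, the four scores \eqref{eq:gate} bound both $|\mathrm{Re}\,\Delta W|$ and $|\mathrm{Im}\,\Delta W|$ by $\Delta F+\beta$. Therefore
\begin{align}\label{eq:W}
|\Delta W|\le0.002|\Delta\xi|+2\beta .
\end{align}
It follows that $|\Delta e^{\ii(\phi-\xi_j)}|\le0.02$, so a continuous lift of $\phi-\xi_j$ varies by less than $0.1$. Thus $\phi$ increases by at least $7.9>2\pi+2\beta$. Consequently, there is a further subpath on which $\phi$, modulo $2\pi$, goes from $-\beta$ to $\beta$ and stays in $[-\beta,\beta]$.

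Between any two times of this last subpath we have $|\Delta\xi|\le1$, and hence
\[
0.9|\Delta\xi|\le|\Delta E|\le|\Delta W|+2.1\beta\le0.002|\Delta\xi|+4.1\beta .
\]
This gives $|\Delta\xi|\le5\beta$. By \eqref{eq:ell} and \eqref{eq:old}, the path $(w/\ell,\bz)$ is $\tau'$-fair in the old maze. By \eqref{eq:fast}, it goes from $w_0'\le-1$ to $w_0'\ge1$. It therefore contains $n^m$ subpaths as in (M3).

Over each of them, the new $T$ increases by at most $3-2^{-m}+5\beta\Lambda\le3-2^{-m-1}$. The last coordinate increases by $2\ell_0=c_0$ if $m=0$, and by at least $c_0$ by induction otherwise. Collecting these subpaths over $j\in[n]$ gives $n^{m+1}$ of them. \qed

\section{Proofs of Theorems~\ref{th:lower} and~\ref{th:quad}}\label{app:lower}
We first record a version of (M3) for sequences near $\cM$.

\begin{lemma}\label{lem:stable}
For each maze there is $\zeta>0$ with the following property. Let $\bx^0,\dots,\bx^J\in\R^{2m+1}$ lie within $\zeta$ of $\cM$, have $|w_0|\le2$, and go from $w_0\le-1$ to $w_0\ge1$ in steps of length at most $\zeta$. Suppose that no score is ever more than $\zeta$ below an earlier value. Then there are $n^m$ disjoint blocks of consecutive steps, over each of which $w_m$ increases by at least $c_0/2$ and $T$ increases by at most $4$.
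\end{lemma}
\begin{proof}
The polygon through the points lies within $2\zeta$ of $\cM$. For small $\zeta$, its nearest-point projection onto $\cM$ is continuous and has the same $w_0$. By uniform continuity of the scores on compact sets, the projection is $\tau$-fair. Apply (M3), and trim each subpath to the complete steps that it contains. The resulting changes in the increments of $w_m$ and $T$ tend to $0$ with $\zeta$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}
Take a maze with $m=d-1$ and $n=\lfloor K/4d\rfloor$. It has at most $K$ scores, and we repeat a client if necessary.

\noindent\textbf{Embedding in $\R^d$.} For $0<\kappa\le\frac12$, define
\[
\cM_\kappa=\{a_i^2+b_i^2=1-\kappa w_{i-1}\ \text{ for }i\in[m]\}\subset\R^{2m+1}.
\]
These equations express $w_{m-1},\dots,w_0$ in turn as polynomials in $\bt=(a_1,\dots,a_m,w_m)\in\R^d$. Each substitution multiplies the degree by $46$. Thus $\cM_\kappa$ is a graph over $\R^d$, and the scores become polynomials in $\bt$ of degree at most $43\cdot46^m\le46^d$.

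If $w_{i-1}\ge-2$ at a point of $\cM_\kappa$, then $a_i^2+b_i^2\le2$, which by \eqref{eq:curve} gives $|a_i|,|w_i|\le2$. By induction on $i$, the region $w_0\ge-1$ has $|a_i|,|w_i|\le2$ for all $i\in[m]$.

Let $\kappa\to0$. The set $\cM_\kappa\cap\{-1\le w_0\le2\}$ stays bounded, so its points approach $\cM$ uniformly. Its tangent spaces approach those of $\cM$, because the $m$ equations have independent gradients on $\cM$. By (M2) and compactness, we can fix $\kappa$ so that this set is within $\zeta$ of $\cM$, and so that each of its points has a tangent vector $\bv$ with $\nabla u\cdot\bv>0$ for all scores and $T(\bv)>\|\bv\|/2$.

Projecting $\bv$ to the coordinates $\bt$ does not increase its norm. By compactness again, there is $\gamma>0$ such that every $\bt$ with $|w_0|\le1$ has a unit direction along which all scores grow at rate at least $\gamma$ and $T$ grows at rate at least $\frac12$. By the implicit function theorem, for small $\kappa$ there is a model with $w_0=-1$. We take it as $\bt^0$.

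\noindent\textbf{The losses.} Use the loss $-4\epsilon T$, and the losses $-\alpha u$ for the other scores $u$. Here $\alpha>0$ is chosen so that the latter are $1$-smooth on the ball of radius $3\sqrt d$. For small $\epsilon$ the first loss is also $1$-smooth there, and \eqref{eq:omega} gives $\omega\ge2\epsilon$ wherever $|w_0|\le1$. By (M1), $w_0\ge-1$ on $\cL_0$. Hence $\cL_0\subset[-2,2]^d$, and every $\epsilon$-stationary model in $\cL_0$ has $w_0>1$.

\noindent\textbf{Part (i).} Follow the path until $w_0=1$, and sample it finely. Lemma~\ref{lem:stable} applies to the corresponding points of $\cM_\kappa$. Since $w_m$ is a coordinate of $\bt$, the length is at least $c_0n^m/2$.

\noindent\textbf{Part (ii).} The condition for the loss $-4\epsilon T$ reads $\|\Delta\bt\|^2\le4\epsilon\Delta T$. Since $T$ is bounded on $[-2,2]^d$, the steps tend to $0$ uniformly with $\epsilon$. So for small $\epsilon$, Lemma~\ref{lem:stable} applies up to the first iterate with $w_0>1$. If one of its blocks has $J$ steps, the Cauchy--Schwarz inequality gives
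\[
(c_0/2)^2\le J\sum\|\Delta\bt\|^2\le16\epsilon J .
\]
The total number of steps is therefore at least $c_0^2n^m/(64\epsilon)$. \qed

\subsection{Proof of Theorem~\ref{th:quad}}
\noindent\textbf{Lifting.} Take a maze with parameters $m,n$. Treat the $b_i$ as new coordinates, and add coordinates $y_{i,p}$ for $0\le i\le m$ and $2\le p\le23$. Write $y_{i,1}=w_i$. This gives $25m+23$ coordinates, and we collect any remaining coordinates of $\R^d$ in a vector $\bx'$. Consider the $24m+22$ quadratics
\begin{align}\label{eq:Q}
y_{i,p}-w_iy_{i,p-1},\qquad b_i-y_{i,23}-(1+\eta_i-a_i)w_i,\qquad a_i^2+b_i^2-1,
\end{align}
where $i\ge1$ in the last two. Each is $2$-smooth. Their common zero set $\widehat\cM\subset\R^{25m+23}$ is a graph over $\cM$, and their gradients are independent on it. By (M1), replacing $w_i^p$ by $y_{i,p}$ turns each score $u$ into a quadratic $\widehat u$ that agrees with $u$ on $\widehat\cM$.

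The losses are
\[
-\alpha\widehat u\ \text{ for each score }u,\qquad-\delta T\pm\tfrac12Q\ \text{ for each }Q\text{ in \eqref{eq:Q}},\qquad\tfrac12(w_0-2)^2+\tfrac12\|\bx'\|^2 .
\]
Here $\alpha>0$ makes the first group $1$-smooth, and $\delta>0$ will be small. There are $4nm+48m+46$ losses, and we repeat one if necessary. Let $\bt^0$ be a point of $\widehat\cM$ with $w_0=-1$ and $\bx'=\boldsymbol 0$. Below, $\mathcal O(\cdot)$ and $o(\cdot)$ refer to $\delta\to0$ with the maze fixed.

\noindent\textbf{The sublevel set.} On $\cL_0$ we have $-1\le w_0\le5$, $\|\bx'\|\le3$ and $|Q|\le2\delta(T-T(\bt^0))$. Suppose that $\varrho=\max_i|w_i|>5$, and let $i\ge1$ attain the maximum. For small $\delta$, every $|Q|$ is then at most $\varrho$. The first group in \eqref{eq:Q} gives, inductively,
\[
|y_{i,p}|\ge\varrho|y_{i,p-1}|-\varrho\ge\tfrac\varrho2|y_{i,p-1}|,
\]
so $|y_{i,23}|\ge\varrho^{23}/2^{22}$. The other two groups give $|a_i|,|b_i|\le\varrho$ and $|y_{i,23}|\le2\varrho^2$, a contradiction.

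Hence $|w_i|\le5$ and $|Q|=\mathcal O(\delta)$ on $\cL_0$. For small $\delta$, all coordinates are thus bounded by an absolute constant. Apart from $\bx'$, every point of $\cL_0$ is within $o(1)$ of $\widehat\cM$.

\noindent\textbf{No early stationary model.} On $\cM\cap\{|w_0|\le1\}$, the lifting map stretches tangent vectors by at most an absolute constant $A$. This is because each added coordinate depends on one pair $(a_i,w_i)$ or on $w_0$, with bounded derivatives, and there are at most $23$ of them for each $i$.

Combine this with (M2), compactness, and the independence of the gradients $\nabla Q$. There is $\gamma>0$, independent of $\delta$, such that for small $\delta$ every point of $\cL_0$ with $w_0\le1$ has a unit direction $\bv$ with
\[
\nabla Q\cdot\bv=0\ \text{ for all }Q,\qquad T(\bv)\ge\frac1{2A},\qquad\nabla\widehat u\cdot\bv\ge\gamma\ \text{ for all }u,
\]
whose $w_0$-component is at least $\gamma$ and whose $\bx'$-component is zero. Thus $\omega\ge\delta/(2A)$ at these points when $\delta$ is small. Set $\delta=4A\epsilon$. Then every $\epsilon$-stationary model in $\cL_0$ has $w_0>1$.

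\noindent\textbf{Counting rounds.} For the losses $-\delta T\pm\frac12Q$, the two conditions in \eqref{eq:cd} give $|\nabla Q\cdot\Delta\bt|\le2\delta\Delta T$ and $|\Delta Q|\le2\delta\Delta T$. So the purely quadratic part of $Q$, evaluated at $\Delta\bt$, has modulus at most $4\delta\Delta T$. Taking $Q=y_{i,2}-w_i^2$ and $Q=a_i^2+b_i^2-1$ yields
\begin{align}\label{eq:short}
(\Delta w_i)^2\le4\delta\Delta T,\qquad(\Delta a_i)^2\le4\delta\Delta T .
\end{align}
In the coordinates of $\R^{2m+1}$, the iterates are therefore within $o(1)$ of $\cM$ and move by $o(1)$ per step. Since $u=\widehat u+o(1)$ on $\cL_0$, no score falls more than $o(1)$ below an earlier value. So Lemma~\ref{lem:stable} applies up to the first iterate with $w_0>1$. By \eqref{eq:short}, a block with $J$ steps satisfies
\[
(c_0/2)^2\le J\sum(\Delta w_m)^2\le16\delta J .
\]
The number of rounds is at least $c_0^2n^m/(256A\epsilon)$. \qed

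\section{Monotone Paths in Definable Sets}\label{app:monotone}
Both lemmas of \textit{Stage} 2 rest on one geometric fact, Lemma~\ref{lem:chain} below. Call a continuous path in $\R^n$ \textit{monotone} if each coordinate is nondecreasing or nonincreasing along it. Such a path has a Lipschitz parametrization, and its length is at most the $\ell_1$ distance between its endpoints. A \textit{box} is a product of intervals, and $[\by,\bz]=\{\bx:\by\le\bx\le\bz\}$. The \textit{sign set} of a linear subspace is the set of sign vectors of its elements.

\begin{lemma}\label{lem:box}
Let $M$ be a connected definable $C^2$ submanifold of an open box, closed in that box. If all tangent spaces of $M$ have the same sign set, then any two points of $M$ are joined by a monotone path in $M$.
\end{lemma}
\begin{proof}
We use induction on $\dim M$, the case of dimension $0$ being trivial. Translate so that one of the two points is $\boldsymbol 0$. Let $G$ be the set of points joined to $\boldsymbol 0$ by a monotone path in $M$. Discard the coordinates that are constant on $M$. Each remaining coordinate has a nonzero differential on every tangent space.

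Each slice $M\cap\{z_j=0\}$ is a submanifold of lower dimension with a constant sign set. A component of a slice that contains $\boldsymbol 0$ lies in $G$ by induction. Any other component is disjoint from $G$, since a monotone path from one of its points to $\boldsymbol 0$ would stay in the slice. Let $Y$ be the union of the slices. It follows that $Y\cap G$ and $Y\setminus G$ are both closed in $M$.

Let $U$ be a component of $M\setminus Y$, with closure $\overline U$ in $M$. We claim that if $\overline U$ meets $G$, then $\overline U\subset G$. After reflections, $U$ lies in the positive orthant. Take $\bp\in\overline U\cap G$. By following a monotone path from $\bp$ toward $\boldsymbol 0$, we may assume that $\bp\in Y$.

Fix one tangent space $V$. For each $j$ with $p_j>0$, a monotone path from $\boldsymbol 0$ to $\bp$ has, at some time, a nonnegative velocity with positive $j$-th entry. The same sign vector occurs in $V$. Adding such vectors gives $\bv\in V$ with $\bv\ge\boldsymbol 0$ and $v_j>0$ whenever $p_j>0$. Next, by (T4), there is a curve in $U$ emanating from $\bp$. Its velocity is positive in every coordinate with $p_j=0$, so $V$ contains a vector $\bv'$ that is positive in those coordinates. For small $\delta>0$, all entries of $\bv+\delta\bv'$ are positive.

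Hence every tangent space contains a strictly positive vector. A partition of unity gives a $C^1$ vector field on $M$ whose entries are all negative. The flow line from $\bz\in\overline U$ stays in the compact set $M\cap[\boldsymbol 0,\bz]$ until it meets $Y$, so it meets $Y$ in finite time. Let $\pi(\bz)$ be the first meeting point. The map $\pi$ is continuous, because $\min_jz_j$ strictly decreases along the flow.

Thus $\pi(\overline U)$ is a connected subset of $Y$ that contains $\bp$, and so it lies in $G$. The flow line from $\bz$ to $\pi(\bz)$, followed by a monotone path to $\boldsymbol 0$, is monotone. This proves the claim.

We have written $M$ as a finite union of closed sets, each contained in $G$ or disjoint from $G$. So $G$ is open and closed in $M$, and $G=M$.
\end{proof}

\begin{lemma}\label{lem:chain}
For every definable family of subsets of $\R^{n_1}\times\R^{n_2}$ there is $N$ with the following property. Suppose that a member $Z$ contains points $(\by^i,\bx^i)$, $0\le i\le N$, with $\by^0\le\dots\le\by^N$. Then, for some $i$, there is a monotone path in $Z$ whose first component starts at a point $\le\by^i$ and ends at a point $\ge\by^{i+1}$.
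\end{lemma}
\begin{proof}
First suppose that $n_2=0$ and that all members are closed. We use induction on an upper bound $q$ for their dimensions. For a family of empty sets, the statement holds with $N=0$.

Let $Z^\circ$ be the set of points of $Z$ near which $Z$ is a $q$-dimensional $C^2$ submanifold with a constant tangent sign set. By (T1) and (T3), the sets $Z'=Z\setminus Z^\circ$ form a definable family of closed sets of dimension less than $q$. Let $N'$ be the number for this family. By (T2), there is a bound $b$ on the number of components of the intersection of a member $Z$ with an open box. Take $N=(2N'+1)b$, and consider the boxes $B_j=[\by^{jb},\by^{(j+1)b}]$ for $0\le j\le2N'$.

Suppose that some $B_j$ misses $Z'$. Then a slightly larger open box also misses $Z'$. Two of the $b+1$ points $\by^{jb},\dots,\by^{(j+1)b}$ lie in the same component of the intersection of $Z$ with this box. Lemma~\ref{lem:box} joins them by a monotone path, as required.

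Otherwise, choose a point of $Z'$ in each of $B_0,B_2,\dots,B_{2N'}$. These points form a nondecreasing sequence. By induction, there is a monotone path in $Z'$ from a point $\le\by^{(2j+1)b}$ to a point $\ge\by^{(2j+2)b}$ for some $j$. This proves the special case.

In general, note that the conclusion for a subsequence implies the conclusion for the whole sequence. By (T3) and the pigeonhole principle, we may assume that the members are locally closed. Then $\overline Z\setminus Z$ is closed, and the graph of $\bz\mapsto1/\mathrm{dist}(\bz,\overline Z\setminus Z)$ over $Z$ is closed. If $Z$ is already closed, we use the zero function. By repeated use of the Erd\H{o}s--Szekeres theorem, a long enough sequence has a long subsequence on which the new coordinate and each coordinate of $\bx$ are monotone. After reflections, they are nondecreasing. Apply the special case to these finitely many reflected families, and project the resulting path back to $Z$.
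\end{proof}

\section{Proof of Lemma~\ref{lem:group}}\label{app:group}
In this appendix, $\bff$ denotes only the losses of the clients in $I$, $\psi=\psi_{k,I}$, and $B$ is the ball. If all these losses are nondecreasing along a Lipschitz path $\bx(\cdot)$, then \eqref{eq:psi} gives
\begin{align}\label{eq:slope}
(f_k\circ\bx)'\le\psi(\bx)\,\|\bx'\|\qquad\text{almost everywhere.}
\end{align}
Let $\mathcal T$ be the set of times in the lemma. We show that $|\mathcal T|>16d^{3/2}NR$ is impossible for a suitable $N$ that depends only on the family.

\noindent\textbf{Cutting the path.} Suppose that this inequality holds. Cut the path into $N$ pieces, each containing a part of $\mathcal T$ of measure more than $16d^{3/2}R$. Number them backward in time, and let $\by^0\le\dots\le\by^N$ be the loss vectors at the cuts. For $1\le i\le j\le N$ and $r\in[y_k^{i-1},y_k^j]$, define
\[
\mu_{ij}(r)=\inf\{\psi(\bx):\bx\in B,\ \by^{i-1}\le\bff(\bx)\le\by^j,\ f_k(\bx)=r\}.
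\]
This is finite, because the path passes through the level $r$. At the times of $\mathcal T$ in piece $i$, we have $\mu_{ii}(f_k)\le8d\rho_k$ and $\rho_k>0$. By a change of variables and monotone convergence, there is $\varepsilon>0$ such that, for all $i$,
\begin{align}\label{eq:big}
\int_{y_k^{i-1}}^{y_k^i}\frac{dr}{\mu_{ii}(r)+\varepsilon}\ \ge\ \int_{\mathcal T\cap\,\text{piece }i}\frac{\rho_k\,d\sigma}{8d\rho_k+\varepsilon}\ >\ 2\sqrt d\,R .
\end{align}

Consider the sets
\[
Z_{ij}=\big\{(\bff(\bx),\bx):\bx\in B,\ y_k^{i-1}\le f_k(\bx)\le y_k^j,\ \psi(\bx)\le\mu_{ij}(f_k(\bx))+\varepsilon\big\}.
\]
They belong to one definable family, whose parameters are the $|I|$ losses, the ball, two corners of a box, and $\varepsilon$. This family does not depend on $N$. Let $P\ge2$ be a number that Lemma~\ref{lem:chain} provides for it.

\noindent\textbf{Finding a chain in one of these sets.} For $i<h<j$, choose $\bx(i,h,j)\in B$ with
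\[
\by^{i-1}\le\bff(\bx)\le\by^j,\qquad f_k(\bx)=y_k^h,\qquad\psi(\bx)\le\mu_{ij}(y_k^h)+\varepsilon .
\]
Color each six-tuple $i<i'<h<h'<j<j'$ by the set of clients $l\in I$ with $f_l(\bx(i',h',j'))<f_l(\bx(i,h,j))$. By Ramsey's theorem, if $N$ is large enough in terms of $P$ and $d$, there are indices $n_0<\dots<n_{4P+1}$ whose six-tuples all have the same color. Put
\[
\bx^s=\bx(n_s,n_{s+P},n_{s+2P}),\qquad0\le s\le2P+1 .
\]
If the color contained a client $l$, then $f_l(\bx^s)$ would be strictly decreasing in $s$. This is impossible, since
\[
\bff(\bx^0)\le\by^{n_{2P}}\le\by^{n_{2P+1}-1}\le\bff(\bx^{2P+1}).
\]
So the color is empty, and $\bff(\bx^0)\le\dots\le\bff(\bx^P)$.

Write $\mu=\mu_{n_Pn_{2P}}$ and $Z=Z_{n_Pn_{2P}}$. For $0\le s\le P$, we have $n_s\le n_P\le n_{s+P}\le n_{2P}\le n_{s+2P}$. An infimum over a larger box is no larger, so $(\bff(\bx^s),\bx^s)\in Z$.

\noindent\textbf{The contradiction.} Lemma~\ref{lem:chain} gives a monotone path in $Z$ along which $\bff$ is nondecreasing and $f_k$ covers $[y_k^{h-1},y_k^h]$, where $h=n_{s+P+1}$ for some $s<P$. On this interval, $\mu\le\mu_{hh}$. By \eqref{eq:slope} and the definition of $Z$,
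\[
\int_{y_k^{h-1}}^{y_k^h}\frac{dr}{\mu_{hh}(r)+\varepsilon}\le\int\frac{(f_k\circ\bx)'}{\mu(f_k(\bx))+\varepsilon}\le\int\|\bx'\|\le2\sqrt d\,R .
\]
The last inequality holds because the path is monotone and its endpoints lie in $B$. This contradicts \eqref{eq:big}. \qed

\section{Proof of Lemma~\ref{lem:isolated}}\label{app:isolated}
The idea is to let the sublevel set in $H$ grow. Each $\bp_i$ creates a component. Only $\mathcal O(K^{d-1})$ components exist at the end, and each merger of components involves at most $d-1$ clients.

We use the following fact \citep[Chapter~3]{jongen2000nonlinear}. Let $X\subset\R^m$ be compact and defined by finitely many smooth inequalities whose active gradients are everywhere independent. Let $h$ be smooth, and let all its Karush--Kuhn--Tucker (KKT) points on $X$ be nondegenerate. This means that the active multipliers are positive and that the Hessian of the Lagrangian is nonsingular on the tangent space of the active constraints. The \textit{index} is the number of negative eigenvalues of this restricted Hessian. If $a<b$ are not KKT values, then, up to homotopy, $X\cap\{h\le b\}$ arises from $X\cap\{h\le a\}$ by attaching one cell for each KKT point with value in $(a,b)$. The dimension of the cell is the index.

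\noindent\textbf{Perturbation.} Identify $H$ with $\R^m$, where $m=d-1$. Choose closed balls $U_i$ centered at $\bp_i$, and then $\delta>0$, such that
\[
\max_k\big(f_k-f_k(\bp_i)\big)>3\delta\ \text{ on }\partial U_i,\qquad\max_k\big(f_k-f_k(\bp_{i-1})\big)>3\delta\ \text{ on }U_i\quad(i\ge2).
\]
This is possible because $\bp_i$ is isolated and the loss vectors are distinct. Define the thresholds $y_k^i=f_k(\bp_i)+\delta(1+\frac{i}{n+1})$, which strictly increase with $i$. Add the function $f_0=\|\bx\|^2$, with a constant threshold $y_0^i=y_0>1+\max_j\|\bp_j\|^2$.

Add a small affine function to each of $f_0,\dots,f_K$, and keep the same names. The perturbed functions still range over one definable family. The sets
\[
S_i=\{\bx:f_k(\bx)\le y_k^i\ \text{ for }0\le k\le K\}
\]
are compact and nested. If the perturbation is small enough, then $S_i$ contains $\bp_i$ and misses $\partial U_i$, while $S_{i-1}$ misses $U_i$. Thus $S_i$ has a component disjoint from $S_{i-1}$.

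We pass from $S_{i-1}$ to $S_i$ in $K$ stages, raising one threshold at a time. In the stage for client $k$, the sets are sublevel sets of $f_k$ on the compact set cut out by the other constraints. For almost every perturbation, the fact above applies to all of these finitely many stages. Indeed, by Sard's theorem, generic constant terms make the active gradients independent, and a generic linear term makes $f_k$ a Morse function on each intersection of level sets of the other functions. Generic constant terms also keep its critical points off every further constraint, and its critical values off the thresholds.

\noindent\textbf{Counting components.} Let $N_0$ and $N_1$ be the total numbers of attached cells of dimensions $0$ and $1$. Only a $0$-cell creates a component, so $N_0\ge n-1$. Only a $1$-cell reduces the number of components, and it does so by at most one. Therefore
\begin{align}\label{eq:count}
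n\le N_1+\#\{\text{components of }S_n\}.
\end{align}
Each component of $S_n$ contains a minimizer of a generic linear function. This is a nondegenerate KKT point with at most $m$ active constraints. For each set of active constraints, such points are isolated points of a member of a fixed definable family, so their number is bounded by (T2). Hence $S_n$ has $\mathcal O(K^m)$ components.

It remains to bound $N_1$. A KKT point of index $1$ has an objective $f_k$ and a set $J$ of at most $m-1$ active constraints. There are $\mathcal O(K^m)$ pairs $(k,J)$. Fix one pair, and consider its KKT points over all stages. Points with the same value of $f_k$ occur in the same stage, and their number is bounded by (T2), as above.

Now select one point for each value of $f_k$, in increasing order. At these points, the functions $f_l$, $l\in J$, equal their current thresholds, so they are nondecreasing as well. All the points lie in
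\[
X_{k,J}=\Big\{\bx:\nabla f_k(\bx)+\sum_{l\in J}\lambda_l\nabla f_l(\bx)=\boldsymbol 0\ \text{ for some }\lambda_l\ge0\Big\}.
\]
Apply Lemma~\ref{lem:chain} to the graph of $(f_k,(f_l)_{l\in J})$ over $X_{k,J}$. If there were more than $N$ selected points, we would obtain a Lipschitz path in $X_{k,J}$ along which the $f_l$ are nondecreasing and $f_k$ has a positive total increase. But along such a path,
\[
(f_k\circ\bx)'=-\sum_{l\in J}\lambda_l(f_l\circ\bx)'\le0\qquad\text{almost everywhere,}
\]
a contradiction. So each pair $(k,J)$ contributes boundedly many cells, and $N_1=\mathcal O(K^m)$. The lemma follows from \eqref{eq:count}. \qed

\section{Proofs of Theorem~\ref{th:alg} and Corollary~\ref{cor:sharp}}\label{app:alg}
\begin{proof}[Proof of Theorem~\ref{th:alg}]
Fix a round with $\omega=\omega(\bt^t)>0$, and drop the superscript $t$. By \eqref{eq:omega}, the server's problem has a feasible point of norm $\max_kr_k/\omega$. Put $q=\min_k\bg_k\cdot\bd\ge\min_kr_k$. The step has length
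\[
\eta\|\bd\|=\frac{q}{2L\|\bd\|}\ge\frac{\omega}{2L\chi_t},
\]
which gives the first inequality in \eqref{eq:alg}.

The optimality conditions give $\bd=\sum_k\nu_k\bg_k$ with $\nu_k\ge0$. Hence $\|\bd\|^2\ge q\sum_k\nu_k$, that is, $L\eta\sum_k\nu_k\le\frac12$. For $0\le s\le\eta$, as long as the segment stays in the ball,
\[
\bg_k(\bt-s\bd)\cdot\bd\ge q-L\eta\|\bd\|^2=\frac q2,\qquad\Big\|\sum_k\nu_k\bg_k(\bt-s\bd)-\bd\Big\|\le L\eta\|\bd\|\sum_k\nu_k\le\frac{\|\bd\|}2 .
\]
By the first estimate, the segment stays in the compact set $\cL_0$, so it never leaves the ball. It also follows that
\begin{align}\label{eq:decrease}
f_k(\bt^{t+1})\le f_k(\bt^t)-\tfrac12\eta q=f_k(\bt^t)-L\|\bt^{t+1}-\bt^t\|^2 .
\end{align}
The two estimates show that every finite part of the polygon through the iterates is a weighted fair path. Theorem~\ref{th:upper} gives the second inequality in \eqref{eq:alg}, and so the iterates converge.

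If $\chi_t\le\chi$, then $\sum_t\omega(\bt^t)\le2C\chi K^{d-1}LR$. This bounds the number of iterates with $\omega>\epsilon$. Since $\omega$ is continuous, it vanishes at the limit. Finally, consider quasi-Newton requests, and suppose that the limit is not Pareto-stationary. Then all gradients at the limit are nonzero, so $\chi_t$ is bounded. This contradicts what we have just proved.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Run Algorithm~\ref{alg:main} with equal requests. Its polygon, together with its limit, is a fair path to a Pareto-stationary model, and its finite parts are weighted. So on every instance, quantity (i) is at most quantity (ii). Theorem~\ref{th:upper} bounds (ii) from above, and Theorem~\ref{th:lower}(i) bounds the worst case of (i) from below. The round count follows from Theorem~\ref{th:alg}, and from Theorem~\ref{th:lower}(ii) combined with \eqref{eq:decrease}.
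\end{proof}

\end{document}
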